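\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}
\title{A short proof for optimal barrier coverage by distance-limited drones with integer points of depot change}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof for optimal barrier coverage by drones}
\institute{}
\maketitle

\begin{abstract}
A segment of integer length $L$ is to be covered by drones based at $m$ given depots. Every drone flies one closed path of bounded length, and the sum of the path lengths is to be minimized. Coverage may pass from one depot to another only at integer points, while drones of the same depot may meet anywhere. Erzin and Shadrina solved this problem in $O(mnL^2)$ time when at most $n$ drones are available. For an unlimited fleet they obtained $O(mL^2)$ time, assuming that each drone covers a length of at least 1.

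We give a short self-contained proof of both bounds. The first needs no further assumption, and the second needs only that $L$ drones suffice. The proof rests on one observation: for a single depot there are disjoint intervals, each of which must contain a point where two drones meet, and taking the point nearest to the depot in each interval already gives a cover.
\end{abstract}

\section{Introduction}
A drone that inspects a road or a pipeline can fly only a limited distance before it has to return to its base. A long object therefore has to be shared among several drones, and one must decide where to base them and which part to give to each. The object is usually modeled by a line segment, called a \emph{barrier}. Minimizing the total distance flown is known as the MinSum problem.

In the classical form of MinSum, sensors move to final positions from which their disks cover the barrier \cite{Cherry17,Czyzowicz10}. Erzin and Plotnikov \cite{EP20} studied drones that fly along the barrier and come back, with one drone per depot. Erzin and Shadrina \cite{ES24} let the number of drones in each depot be chosen freely and gave an $O(mL^3)$-time algorithm for $m$ depots and a barrier of length $L$. In \cite{ES25} (see also \cite{ES25j}) they improved this to $O(mL^2)$ and obtained $O(mnL^2)$ for a fleet of at most $n$ drones. These bounds concern covers in which the segment served by a depot has integer endpoints, and they assume that each drone covers a length of at least 1.

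The case of one base was studied by Bereg et al. \cite{Bereg23}, who allow several segments on a line. For a single segment they showed that a greedy algorithm minimizes both the number of tours and their total length. D\'iaz-B\'a\~nez et al. \cite{Diaz26} proved that minimizing the makespan for several segments is strongly NP-hard already for two drones.

\subsection{Our Contribution}
We give a simpler proof of the two bounds of \cite{ES25}, for the same class of covers (Theorem~\ref{thm}). The proof in \cite{ES25} imports three structural lemmas and a feasibility algorithm from \cite{ES24}. It describes the best cover from one depot by cases. For a limited fleet it then runs two dynamic programs in turn, the second of which depends on the order of the depots.

Here a single argument with disjoint intervals, which we call \emph{windows}, settles feasibility, the number of drones and the path length for one depot at once. It involves no exchange steps and no cases for the position of the depot. Each bound then follows from one recurrence whose states do not mention the depots. Their order is used only to put the output into the form used in \cite{ES25}. No outside result is needed.

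Several ingredients are known. The one-depot cover is the one described in \cite[Sect.~4]{ES25}, and optimality of a greedy cover for both criteria appears in \cite{Bereg23}. Algorithm $A_1$ is that of \cite{ES25}. Both recurrences are standard ways to split a route by a shortest path computation \cite{Beasley83,Prins14}. The existence of an order-preserving optimum comes from \cite{ES24}. Disjoint intervals are the usual certificate that a greedy piercing set has minimum size. Our point is that in this problem they certify minimum path length as well.

Section 2 states the problem and the theorem. Section 3 derives the theorem from a lemma about one depot, and Section 4 proves that lemma. Section 5 contains closing remarks.

\section{Problem Formulation}
The barrier is the segment $[0,L]$ of the horizontal axis, where $L$ is a positive integer. The depots are the points $(x_i,y_i)$, $i\in D=\{1,\ldots,m\}$, with $x_1\le\ldots\le x_m$. A drone can fly a distance of at most $q>0$. Arithmetic operations, comparisons and square roots take unit time.

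Let $r_i(u)$ be the distance from depot $i$ to the point $(u,0)$. The shortest closed path from this depot that runs along $[u,v]$ has length
\[
 \ell_i(u,v)=r_i(u)+(v-u)+r_i(v).
\]
We call $[u,v]$ a \emph{trip} of depot $i$ if $u<v$ and $\ell_i(u,v)\le q$. A trip takes one drone, and its \emph{cost} is $\ell_i(u,v)$. By the triangle inequality,
\begin{equation}\label{mono}
 \ell_i(u',v')\le \ell_i(u,v)\qquad\text{whenever } u\le u'\le v'\le v.
\end{equation}
Overlaps can therefore be trimmed, and it is enough to consider partitions.

\begin{definition}
A \emph{block} of depot $i$ is a segment $[a,b]$, $a<b$, partitioned into finitely many trips of this depot. The interior partition points are its \emph{cuts}, and they may be any real numbers. An \emph{integer cover} is a partition of the barrier into blocks with integer endpoints. It is \emph{order-preserving} if the depot indices of its blocks strictly increase from left to right.
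\end{definition}

The cost of a block or a cover is the sum of the costs of its trips. A depot may own several blocks, but in an order-preserving cover it owns at most one.

\medskip
\noindent\textbf{\underline{Problem MinSum.} Among the integer covers that use at most $n$ drones, find one of minimum cost.}

\begin{theorem}\label{thm}
\begin{enumerate}
\item[(a)] Let the number of drones be unlimited, and suppose that some integer cover uses at most $L$ drones. Then a minimum-cost integer cover can be found in $O(L^2)$ time after $O(mL^2)$ preprocessing.
\item[(b)] For every integer $n\ge1$, one can solve MinSum, or establish that it has no solution, in $O(mnL^2)$ time including preprocessing.
\end{enumerate}
In both cases the cover found is order-preserving.
\end{theorem}

The hypothesis of (a) holds as soon as there is an integer cover in which each drone covers a length of at least 1.

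\section{Algorithms}
Let $n_i(a,b)$ be the least number of trips, and $f_i(a,b)$ the infimum of the cost, over all blocks of depot $i$ on $[a,b]$. Both are $+\infty$ if there is no such block. The following lemma is proved in Section 4.

\begin{lemma}\label{one}
If depot $i$ has a block on $[a,b]$, then one such block, called \emph{greedy}, attains both $n_i(a,b)$ and $f_i(a,b)$, and
\begin{equation}\label{count}
 f_i(a,b)>(n_i(a,b)-1)\,q.
\end{equation}
Given $n$, in $O(mL(n+L))$ time one can tabulate $n_i(a,b)$ and $f_i(a,b)$ for all $i\in D$ and all integers $0\le a<b\le L$ with $n_i(a,b)\le n$. The greedy block of any table entry can then be written out in constant time per trip.
\end{lemma}

Making a block greedy increases neither the cost nor the number of drones. So we need to compare only the finitely many integer covers made of greedy blocks. The next lemma is applied to the output of both algorithms.

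\begin{lemma}\label{order}
An integer cover can be made order-preserving in $O(L^2)$ time without increasing its cost or changing its number of drones.
\end{lemma}

\begin{proof}
Suppose that a block $[a,z]$ of depot $j$ is followed by a block $[z,b]$ of depot $i\le j$. The function $r_i(u)^2-r_j(u)^2=2(x_j-x_i)u+\mathrm{const}$ is nondecreasing. According to its sign at $z$, either $r_i\le r_j$ on $[a,z]$ or $r_j\le r_i$ on $[z,b]$. Give the trips of both blocks to $i$ in the first case and to $j$ in the second. No trip becomes more expensive, and the two blocks merge into one. This can happen fewer than $L$ times, and each step takes $O(L)$ time on the list of blocks. \qed
\end{proof}

\subsection{Algorithm $A_1$: unlimited number of drones}
Under the hypothesis of (a), an optimal cover costs at most $Lq$. By (\ref{count}), each of its blocks has $n_i(a,b)\le L$. It therefore suffices to build the table of Lemma~\ref{one} with $n=L$. Let $f(a,b)$ be the least tabulated value $f_i(a,b)$, $i\in D$. Here and below, an empty minimum is $+\infty$. This preprocessing takes $O(mL^2)$ time.

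\smallskip
\textbf{Forward recursion.} Let $S(l)$ be the least cost of a partition of $[0,l]$ into tabulated blocks. Separating the last block gives
\begin{equation}\label{dp1}
 S(0)=0,\qquad S(l)=\min_{z=0,\ldots,l-1}\{S(z)+f(z,l)\},\quad l=1,\ldots,L.
\end{equation}

\textbf{Backward recursion.} Following the minimizers from $S(L)$ yields an optimal cover. It has at most $L$ blocks of at most $L$ trips each. Both recursions take $O(L^2)$ time, which proves Theorem~\ref{thm}(a).

\subsection{Algorithm $B$: at most $n$ drones}
Build the table of Lemma~\ref{one} for the given $n$.

\smallskip
\textbf{Forward recursion.} For $l=0,\ldots,L$ and $N=0,\ldots,n$, let $S(l,N)$ be the least cost of an integer cover of $[0,l]$ with at most $N$ drones. Then $S(0,N)=0$. For $l\ge1$, separating the last block gives
\begin{equation}\label{dp2}
 S(l,N)=\min_{\substack{i\in D,\ z=0,\ldots,l-1\\ n_i(z,l)\le N}}
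 \bigl\{S\bigl(z,N-n_i(z,l)\bigr)+f_i(z,l)\bigr\}.
\end{equation}

\textbf{Backward recursion.} If $S(L,n)=+\infty$, there is no solution. Otherwise the minimizers, followed from $S(L,n)$, yield an optimal cover. There are $O(nL)$ states, and each takes $O(mL)$ time. Building the table also fits within $O(mnL^2)$, which proves Theorem~\ref{thm}(b).

\section{Calculating the functions $n_i(a,b)$ and $f_i(a,b)$}
We now prove Lemma~\ref{one}. Fix a depot $(x,y)$ and drop its index from $r$ and $\ell$. A block on $[a,b]$ with set of cuts $Z$ uses $|Z|+1$ drones and costs
\begin{equation}\label{cost}
 \ell(a,b)+2\sum_{z\in Z}r(z).
\end{equation}
So we want few cuts, and we want them near the depot.

Let $R^+(u)$ be the largest $v$ for which $[u,v]$ is a trip, and put $R^+(u)=u$ if there is none. Define $R^-(v)$ symmetrically. By (\ref{mono}), for $u<v$,
\begin{equation}\label{reach}
 [u,v]\text{ is a trip}\iff v\le R^+(u)\iff u\ge R^-(v).
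\end{equation}
By continuity, a trip of the form $[u,R^+(u)]$ or $[R^-(v),v]$ costs exactly $q$.

Let $e$ be the point of $[a,b]$ nearest to the depot, so that $r$ decreases on $[a,e]$ and increases on $[e,b]$. From the two ends, form the monotone \emph{chains}
\[
 a_0=a,\quad a_j=R^+(a_{j-1});\qquad b_0=b,\quad b_j=R^-(b_{j-1}).
\]
Let $s$ be the number of indices $j\ge1$ with $a_j<e$, and let $t$ be the number with $b_j>e$. The \emph{windows} are the intervals
\[
 (a_{j-1},a_j]\quad(1\le j\le s)\qquad\text{and}\qquad[b_j,b_{j-1})\quad(1\le j\le t).
\]
If $s$ and $t$ are finite, then $a_s\le e\le b_t$ and $a_s<b_t$. In that case put $\varepsilon=0$ if $[a_s,b_t]$ is a trip. If it is not, put $\varepsilon=1$ and add the \emph{middle window} $(a_s,b_t)$. All windows are pairwise disjoint and lie in $(a,b)$.

\smallskip
\textbf{Every block has a cut in every window.} For the window $(a_{j-1},a_j]$, take the trip $[u,v]$ of the block with $u\le a_{j-1}<v$. By (\ref{mono}), $[a_{j-1},v]$ is also a trip, so $v\le a_j$ by (\ref{reach}). Hence $v$ is a cut in this window. The windows on the right are symmetric. If the middle window contained no cut, one trip would contain $[a_s,b_t]$, contrary to $\varepsilon=1$.

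In particular, no block exists if $s$ or $t$ is infinite. Let both be finite.

\smallskip
\textbf{The nearest points of the windows are the cuts of a block.} Cut $[a,b]$ at $a_1,\ldots,a_s$, at $b_1,\ldots,b_t$, and also at $e$ if $\varepsilon=1$. A chain that repeats a point stays there forever. Since $s$ and $t$ are finite, the $s+t$ pieces outside $[a_s,b_t]$ thus have positive length, and they are trips of cost $q$. If $\varepsilon=0$, the remaining piece is a trip by definition.

Let $\varepsilon=1$. Since $R^+(a_s)\ge e\ge R^-(b_t)$, each of $[a_s,e]$ and $[e,b_t]$ is a trip or a single point. Neither can then be all of $[a_s,b_t]$. So both are trips, and $e$ lies in the middle window.

This is the greedy block. It has exactly one cut in each window, at the point of the window where $r$ is smallest, and it has no other cuts. Every block has a cut in each of these disjoint windows, and $r\ge0$. By (\ref{cost}), the greedy block therefore minimizes both the number of drones and the cost:
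\begin{equation}\label{formula}
 n_i(a,b)=s+t+\varepsilon+1,\qquad
 f_i(a,b)=(s+t)\,q+\ell(a_s,b_t)+2\varepsilon\,r(e).
\end{equation}
Since $\ell(a_s,b_t)>\varepsilon q$, inequality (\ref{count}) follows.

\smallskip
\textbf{The table.} The maps $R^\pm$ take constant time to evaluate. Indeed, $R^+(u)=u$ if $2r(u)>q$. Otherwise, solving $\ell(u,v)=q$ gives
\[
 R^+(u)=x+\frac w2-\frac{y^2}{2w},\qquad w=q-r(u)+u-x,
\]
where the term $y^2/(2w)$ is omitted if $y=0$. The map $R^-$ is the mirror image.

For every depot, store the first $n$ steps of both chains from every integer point of the barrier. This takes $O(mnL)$ time. If $a_n<e$ or $b_n>e$, then $n_i(a,b)>n$ and the pair $(a,b)$ is discarded. Otherwise the stored chains determine $s$ and $t$, and with them the greedy block.

For fixed $a$, the point $e$ does not decrease as $b$ grows. One pass along the chain from $a$ thus finds $\min(s,n)$ for all $b$ in $O(n+L)$ time. Symmetrically, one pass for each $b$ finds $\min(t,n)$ for all $a$. Formula (\ref{formula}) now gives each entry in constant time, and we keep the entries with $n_i(a,b)\le n$. The total time is $O(mL(n+L))$. This proves Lemma~\ref{one} and completes the proof of Theorem~\ref{thm}. \qed

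\begin{remark}
The stored chains represent the whole table implicitly, and their $O(mnL)$ construction time matches the preprocessing bound stated in \cite{ES25}. The additional $O(mL^2)$ is the time needed to write out the entries.
\end{remark}

\subsection{Illustration}
Take the depot $(16,12)$, the range $q=42$ and the segment $[0,32]$, so that $e=16$. The chains begin with $0,7,21$ and $32,25,11$, and hence $s=t=1$. Since $\ell(7,25)=48>q$, the windows are $(0,7]$, $(7,25)$ and $[25,32)$. Their points nearest to the depot are $7$, $16$ and $25$, at distances $15$, $12$ and $15$. Every block therefore uses at least four drones and, by (\ref{cost}), costs at least $72+2(15+12+15)=156$. Cutting at these three points gives four trips of costs $42$, $36$, $36$ and $42$, which attain both bounds.

\section{Conclusion}
For integer covers, the $O(mnL^2)$ bound for at most $n$ drones follows from the window argument and one recurrence. So does the $O(mL^2)$ bound for an unlimited fleet, provided that $L$ drones suffice.

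A covered length of at least 1 per drone is used here only as a sufficient condition for that proviso. It is not imposed on the trips: a greedy block, like the construction in \cite[Sect.~4]{ES25}, may contain a shorter piece. If one instead requires every trip to have integer endpoints, each trip can be treated as a block of its own. Then (\ref{dp1}) and (\ref{dp2}), with $n_i(a,b)=1$ and $f_i(a,b)=\ell_i(a,b)$ for each trip $[a,b]$, solve that version within the same time bounds.

Like \cite{ES25}, we make no claim of exact optimality when the depot may change at arbitrary real points. Formula (\ref{formula}) does hold for real $a$ and $b$, so it may be useful for that problem.

\begin{thebibliography}{10}

\bibitem{Beasley83}
Beasley, J.E.: Route first--cluster second methods for vehicle routing. Omega \textbf{11}(4), 403--408 (1983)

\bibitem{Bereg23}
Bereg, S., D\'iaz-B\'a\~nez, J.M., Kasiuk, A., P\'erez-Cuti\~no, M.A., Rodr\'iguez, F.: Covering segments on a line with drones. In: XX Spanish Meeting on Computational Geometry, Santiago de Compostela (2023)

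\bibitem{Cherry17}
Cherry, A., Gudmundsson, J., Mestre, J.: Barrier coverage with uniform radii in 2D. In: ALGOSENSORS 2017. Springer (2017)

\bibitem{Czyzowicz10}
Czyzowicz, J., et al.: On minimizing the sum of sensor movements for barrier coverage of a line segment. In: ADHOC-NOW 2010. Springer (2010)

\bibitem{Diaz26}
D\'iaz-B\'a\~nez, J.M., Higes, J.M., Kasiuk, A., Ventura, I.: Optimizing line segment inspection with limited-range drones. arXiv:2605.15765 (2026)

\bibitem{EP20}
Erzin, A., Plotnikov, R.: Distance-constrained line routing problem. CCIS, vol. 1145, pp. 43--55. Springer (2020)

\bibitem{ES24}
Erzin, A., Shadrina, A.: Optimal placement of mobile sensors for the distance-constrained line routing problem. CCIS, vol. 2239, pp. 172--184. Springer (2024)

\bibitem{ES25}
Erzin, A., Shadrina, A.: Optimal placement of mobile distance-limited devices for line routing. arXiv:2502.16844 (2025)

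\bibitem{ES25j}
Erzin, A.I., Shadrina, A.V.: Drone placement for optimal barrier coverage. J. Appl. Ind. Math. \textbf{19}(2), 230--239 (2025)

\bibitem{Prins14}
Prins, C., Lacomme, P., Prodhon, C.: Order-first split-second methods for vehicle routing problems: a review. Transp. Res. Part C \textbf{40}, 179--200 (2014)

\end{thebibliography}
\end{document}
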